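# LOGARITHMIC GROWTH OF THE $H_\infty$ NORM UNDER ZERO-ORDER-HOLD SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by what factor the $H_\infty$ norm of a stable continuous-time system with $n$ states can increase when the system is sampled with a zero-order hold. Equivalently, we ask how much sampling can shrink the complex stability radius. Standard Hankel estimates bound the factor by $2n+1$. We show that the worst factor lies between $\frac2\pi\log n$ and $\frac2\pi\log n+8$. Suppose next that the sampling period may be chosen, for the system at hand, from an interval $[h_0,(1+\gamma)h_0]$ with $1/n\le\gamma\le1$. If the numbers of inputs and outputs are unrestricted, the worst factor is then $\frac1\pi\log(n/\gamma)+O(\log\log n)$. For systems with one input and one output we do not determine the corresponding growth rate. However, we use an arithmetic Kakeya set to construct real systems of this kind whose norm increases by a factor of order at least $\log n/\log\log n$ for every period in $[h_0,2h_0]$.

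**Key words.** $H_\infty$ norm, spectral value sets, stability radius, zero-order hold, aliasing, Kakeya sets

**AMS subject classifications.** 93C57, 93B36, 93D09, 41A20

## 1. Introduction.

Let $A\in\mathbb C^{n,n}$ be Hurwitz stable, and let $B\in\mathbb C^{n,p}$, $C\in\mathbb C^{m,n}$, $D\in\mathbb C^{m,p}$. Suppose that the input of

$$\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1.1}$$

is held constant on intervals of length $h$ and that the output is read at the start of each interval. The result is the *sampled system*

$$x_{k+1}=A_hx_k+B_hu_k,\quad y_k=Cx_k+Du_k,\qquad A_h=e^{Ah},\quad B_h=\int_0^he^{Ar}B\,dr. \tag{1.2}$$

The two transfer matrices are $G(s)=C(sI-A)^{-1}B+D$ and $G_h(z)=C(zI-A_h)^{-1}B_h+D$. Their $H_\infty$ norms are

$$\|G\|_\infty^c=\sup_{\omega\in\mathbb R}\|G(\mathbf i\omega)\|,\qquad \|G_h\|_\infty^d=\max_{|z|=1}\|G_h(z)\|.$$

Guglielmi, Gürbüzbalaban, and Overton [7] approximate both norms by optimizing over spectral value sets. They obtain their small discrete-time test problems by sampling continuous-time ones, but they do not compare the two norms. This suggests a question: *how much larger than $\|G\|^c_\infty$ can $\|G_h\|^d_\infty$ be, and can the increase be avoided by adjusting $h$?* The reciprocals of the norms are complex stability radii [8], so the question asks how much robustness sampling can destroy.

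For a fixed system the ratio tends to one as $h\to0$. The best bound we know that holds for every $h$ comes from the impulse response. For a scalar system, its $L^1$ norm is at most twice the sum of the Hankel singular values [5, 11]; see [1] for the discrete-time analogue. Applied to $v^*Gu$ for unit vectors $u,v$, this gives

$$\|G_h\|_\infty^d\le(2n+1)\|G\|_\infty^c. \tag{1.3}$$

We prove three results.

1. The optimal constant in (1.3) is $\frac2\pi\log n+O(1)$. Real systems with one input, one output, and $D=0$ already exhibit this growth.
2. If $h$ may be chosen in $[h_0,(1+\gamma)h_0]$, where $1/n\le\gamma\le1$, and $m,p$ are unrestricted, the optimal constant is $\frac1\pi\log(n/\gamma)+O(\log\log n)$. Thus freedom to double the period halves the leading term. A random period achieves the upper bound with high probability.
3. Even when $m=p=1$, the factor can be at least $(\frac{\log2}{\pi}-o(1))\log n/\log\log n$ for all $h\in[h_0,2h_0]$ simultaneously.

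Section 2 recalls the aliasing formula and constructs the systems used in all our lower bounds. Sections 3, 4, and 5 prove the three results in turn. Section 6 describes what remains open and credits related work.

## 2. Sampled systems.

Let $\mathcal S_n$ be the set of nonzero transfer matrices of stable systems (1.1) with at most $n$ states and any numbers of inputs and outputs. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The constants implied by $O(\cdot)$ and $\lesssim$ are absolute.

By the maximum principle, $\|G\|_\infty^c$ bounds $\|G(s)\|$ on the closed right half-plane, and so also bounds $\|D\|$. Replacing $(A,B,h)$ by $(cA,cB,h/c)$ with $c>0$ changes neither norm, so we may rescale time freely. Given $h>0$ and $t\in(0,1)$, put

$$\delta=2\pi/h,\qquad \omega_k=\delta(k+t),\quad k\in\mathbb Z .$$

Sums over $\mathbb Z$ are limits of sums over $-N\le k<N$. Integrals are likewise taken symmetrically at infinity.

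### 2.1. The aliasing formula.

The following identity is classical [2, 3]. We include a short proof.

LEMMA 2.1. *For $z=e^{2\pi\mathbf it}$,*

$$G_h(z)=(1-z^{-1})\left(\frac D2+\frac1{2\pi\mathbf i}\sum_k\frac{G(\mathbf i\omega_k)}{k+t}\right). \tag{2.1}$$

*Proof.* The function $\chi(r)=z^{\lfloor r/h\rfloor}$ has the expansion $\sum_kc_ke^{\mathbf i\omega_kr}$, with $c_k=(1-z^{-1})/(2\pi\mathbf i(k+t))$. The series converges in $L^2$ on intervals of length $h$, uniformly in the interval. Evaluate $\int_0^\infty e^{Ar}B\chi(-r)\,dr$ first interval by interval and then by using the expansion. This gives

$$(zI-A_h)^{-1}B_h=\sum_kc_k(\mathbf i\omega_kI-A)^{-1}B .$$

Hence $G_h(z)=D+\sum_kc_k(G(\mathbf i\omega_k)-D)$. Since $\sum_k(k+t)^{-1}=\pi\cot\pi t$, we have $\sum_kc_k=(1+z^{-1})/2$, and (2.1) follows. ∎

Note that $|1-z^{-1}|=2\sin\pi t$. By continuity, upper bounds for $t\in(0,1)$ extend to $z=1$.

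LEMMA 2.2. *For an integer $N\ge1$, the sum $S_N(t)=\sum_{-N\le k<N}|k+t|^{-1}$ satisfies*

$$S_N(t)\ge2\log(2N+1),\qquad \sin(\pi t)\,S_N(t)\le2\log N+5. \tag{2.2}$$

*Furthermore, for $G\in\mathcal S_n$ and $R>0$,*

$$\left\|\int_{|\omega|\ge R}\frac{G(\mathbf i\omega)}{\omega}\,d\omega\right\|\le2\pi\|G\|_\infty^c. \tag{2.3}$$

*Proof.* Write $S_N(t)=\sum_{j=0}^{N-1}\big((j+t)^{-1}+(j+1-t)^{-1}\big)$. By convexity, the $j$th term is at least $2/(j+\frac12)$. Comparison with an integral gives the first inequality.

For $j\ge1$ the $j$th term is at most $1/j+1/(j+1)$, and these bounds sum to at most $2\log N+1$. The term $j=0$ is controlled by $\sin\pi t\le4t(1-t)$. This gives the second inequality.

For (2.3), apply Cauchy's theorem to $G(s)/s$ on the half-annulus $R\le|s|\le R'$, $\operatorname{Re}s\ge0$. Each semicircle contributes at most $\pi\|G\|_\infty^c$. ∎

We also need an elementary quadrature estimate. If $f$ is continuously differentiable on an interval $J$ of length $\delta$ and $x\in J$, then

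$$\Big|\delta f(x)-\int_Jf\Big|\le\delta\int_J|f'|. \tag{2.4}$$

### 2.2. Systems with prescribed resonances.

The terms of (2.1) add coherently when $G(\mathbf i\omega_k)$ is close to $\mathbf i\operatorname{sign}\omega_k$. The next lemma arranges this by placing narrow resonances at a prescribed set $W$.

LEMMA 2.3. *Let $M\ge1$ be an integer, $\ell=\log(2M+1)$, $K\ge2$, and $\tau>0$. Let $W\subset[\frac18,3M]$ be a nonempty finite set with at most $\rho$ points in any interval of length one. There is a real stable system with $m=p=1$, $D=0$, at most $2|W|$ states, and $\|G\|_\infty^c\le1$ that has the following property.*

*If $\delta\in[1,2]$, $t\in[\frac14,\frac34]$, and $|\omega_k|$ is within $\tau$ of $W$ for all $-M\le k<M$, then*

$$|G_h(e^{2\pi\mathbf it})|\ge\frac{2\sin\pi t}{\pi}\,\ell-O\big(\ell/K+K\tau\rho\,\ell^2\big). \tag{2.5}$$

*Proof.* Define

$$H(s)=\sum_{w\in W}\frac{K\tau}{s+\tau-\mathbf iw},\qquad F=\frac H{1+H},\qquad G(s)=\mathbf i\big(F(s)-\overline{F(\bar s)}\big).$$

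On the closed right half-plane $\operatorname{Re}H\ge0$, so $F$ has no poles there and $|F-\frac12|\le\frac12$. Hence $G$ is stable and $\|G\|^c_\infty\le1$. It is also real, strictly proper, and of degree at most $2|W|$.

Put $a(\omega)=\operatorname{Re}F(\mathbf i\omega)\ge0$, so that $\operatorname{Im}G(\mathbf i\omega)=a(\omega)-a(-\omega)$. Taking the imaginary part of the sum in (2.1) gives

$$|G_h(e^{2\pi\mathbf it})|\ge\frac{\sin\pi t}\pi\sum_k\frac{a(|\omega_k|)-a(-|\omega_k|)}{|k+t|}.$$

If $\omega$ is within $\tau$ of $W$, then $\operatorname{Re}H(\mathbf i\omega)\ge K/2$, and so $a(\omega)\ge1-2/K$. By (2.2),

$$\sum_k\frac{a(|\omega_k|)}{|k+t|}\ge2(1-2/K)\,\ell.$$

For $\omega>0$ we have $a(-\omega)\le|H(-\mathbf i\omega)|\le K\tau\sum_{w\in W}(\omega+w)^{-1}$. Therefore

$$\sum_k\frac{a(-|\omega_k|)}{|k+t|}\le K\tau\sum_{w\in W}\sum_k\frac1{|k+t|(|k+t|+w)}\lesssim K\tau\sum_{w\in W}\frac{\log(2+w)}w\lesssim K\tau\rho\,\ell^2 .$$

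Combining the last three displays proves (2.5). ∎

## 3. The worst sampling period.

Bounding (2.1) term by term produces a divergent harmonic series. The number of states determines where this series can be cut off. We use Spijker's lemma [10], transferred from the circle to the line by a Möbius map: if $g$ is a scalar rational function of degree at most $n$ that is bounded on $\mathbb R$, then

$$\int_{\mathbb R}|g'|\le2\pi n\sup_{\mathbb R}|g|. \tag{3.1}$$

THEOREM 3.1. *For every $n\ge1$ and $h>0$,*

$$\frac2\pi\log n\ \le\ \sup_{G\in\mathcal S_n}\frac{\|G_h\|_\infty^d}{\|G\|_\infty^c}\ \le\ \frac2\pi\log n+8. \tag{3.2}$$

*The lower bound remains valid for real systems with $m=p=1$ and $D=0$.*

*Proof.* Rescale time so that $\delta=1$. For the upper bound, assume $\|G\|_\infty^c=1$. Fix unit vectors $u,v$ and put $g(\omega)=v^*G(\mathbf i\omega)u$, a rational function of degree at most $n$.

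Apply (2.4) to $g(\omega)/\omega$ on each interval $[k,k+1]$ with $k\ge n$ or $k<-n$. By (2.3) and (3.1),

$$\left|\sum_{k\ge n\text{ or }k<-n}\frac{g(k+t)}{k+t}\right|\le2\pi+\int_{|\omega|\ge n}\left(\frac{|g'|}{|\omega|}+\frac{|g|}{\omega^2}\right)d\omega\le4\pi+2 .$$

The other terms of the sum contribute at most $S_n(t)$. Thus (2.1) and (2.2) give

$$|v^*G_h(e^{2\pi\mathbf it})u|\le1+\frac{2\log n+5+4\pi+2}{\pi}<\frac2\pi\log n+8 .$$

The lower bound is trivial for $n=1$. For $n\ge2$, apply Lemma 2.3 with

$$M=\lfloor n/2\rfloor,\qquad W=\{\tfrac12,\tfrac32,\dots,M-\tfrac12\},\qquad t=\tfrac12,\qquad\tau=K^{-2}.$$

As $K\to\infty$, the right-hand side of (2.5) tends to $\frac2\pi\log(2M+1)\ge\frac2\pi\log n$. ∎

Recall that for $\varepsilon\|D\|<1$ the spectral value set $\sigma_\varepsilon(A,B,C,D)$ consists of the eigenvalues of all matrices $A+BE(I-DE)^{-1}C$ with $\|E\|\le\varepsilon$. It equals $\sigma(A)\cup\{s:\|G(s)\|\ge\varepsilon^{-1}\}$ [7, Corollary 2.4].

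COROLLARY 3.2. *Let $\kappa=\frac2\pi\log n+8$ and $\varepsilon\|D\|<1$. If $\sigma_\varepsilon(A,B,C,D)$ lies in the open left half-plane, then $\sigma_{\varepsilon/\kappa}(A_h,B_h,C,D)$ lies in the open unit disk for every $h>0$.*

*For $n\ge2$, this fails for every positive $\kappa<\frac2\pi\log n$, even if the system and the perturbation of the sampled system are required to be real.*

*Proof.* The hypothesis gives $\|G\|_\infty^c<\varepsilon^{-1}$. By Theorem 3.1 and the maximum principle, $\|G_h(z)\|<\kappa/\varepsilon$ for $|z|\ge1$. This proves the first statement.

If $\kappa<\frac2\pi\log n$, the proof of Theorem 3.1 provides a real scalar system with $D=0$ and $|G_h(-1)|>\kappa\|G\|_\infty^c$. Choose $\varepsilon$ between $\kappa/|G_h(-1)|$ and $1/\|G\|_\infty^c$. Then $\sigma_\varepsilon(A,B,C,0)$ lies in the open left half-plane. However, the real number $E=1/G_h(-1)$ satisfies $|E|<\varepsilon/\kappa$, and $A_h+B_hEC$ has the eigenvalue $-1$. ∎

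*Remark* 3.3. There is no reverse inequality. The step response of $G(s)=s/((s+1)^2+4\pi^2)$ vanishes at the integers, so $G_1=0$.

## 4. Choosing the sampling period.

The systems in the proof of Theorem 3.1 are tuned to a single period. We now let the period depend on the system. For $0<\gamma\le1$ define

$$\kappa_n(\gamma)=\sup_{G\in\mathcal S_n}\ \min_{h_0\le h\le(1+\gamma)h_0}\frac{\|G_h\|_\infty^d}{\|G\|_\infty^c}.$$

By rescaling time, this does not depend on $h_0$.

THEOREM 4.1. *Uniformly for $n\ge3$ and $0<\gamma\le1$,*

$$\kappa_n(\gamma)=\frac1\pi\log\big(n\min(n,1/\gamma)\big)+O(\log\log n). \tag{4.1}$$

*Moreover, if $\gamma\ge1/n$ and $G\in\mathcal S_n$, then*

$$\|G_h\|_\infty^d\le\Big(\frac1\pi\log\frac n\gamma+\frac2\pi\log\log n+O(1)\Big)\|G\|_\infty^c \tag{4.2}$$

*for all $h\in[h_0,(1+\gamma)h_0]$ outside a set of relative measure $O(1/\log n)$.*

We first reduce the range of parameters. The function $\kappa_n$ is nonincreasing and obeys the upper bound in (3.2), so the case $\gamma<1/n$ follows from the case $\gamma=1/n$. Bounded values of $n$ are also covered by (3.2).

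We therefore assume that $n$ is large and $1/n\le\gamma\le1$. We rescale time so that $h$ ranges over

$$I=[2\pi/(1+\gamma),\,2\pi].$$

Then $\delta$ ranges over $[1,1+\gamma]$, and $|I|\ge\pi\gamma$.

### 4.1. Two estimates.

The first estimate allows us to move slightly off the imaginary axis at frequencies that are not too close to a pole.

LEMMA 4.2. *Let $G\in\mathcal S_n$ with $\|G\|^c_\infty=1$. If $0<d\le\operatorname{dist}(\mathbf i\omega,\sigma(A))$ and $0\le\eta\le d/(2n)$, then*

$$\|G(\eta+\mathbf i\omega)-G(\mathbf i\omega)\|\le8n\eta/d .$$

*Proof.* Let $f=v^*Gu$ for unit vectors $u,v$. Let $b(s)=\prod_j(s+\bar\lambda_j)/(s-\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $A$ with multiplicity. The quotient $f/b$ is analytic in the closed left half-plane, including infinity, and has modulus at most one on the imaginary axis. So $|f|\le|b|$ in the left half-plane.

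On the disk $|s-\mathbf i\omega|\le d/(2n)$ we have $|b|\le\big(\frac{2n+1}{2n-1}\big)^n\le3$. Since $|f|\le1$ in the right half-plane, $|f-f(\mathbf i\omega)|\le4$ on the whole disk. The Schwarz lemma completes the proof. ∎

For the second estimate, fix a smooth even function $\psi$ that vanishes on $[-1,1]$, equals one outside $[-2,2]$, and is nondecreasing on $[0,\infty)$. Write $\hat f(y)=\int f(\omega)e^{-\mathbf i\omega y}d\omega$.

LEMMA 4.3. *Let $G\in\mathcal S_n$ with $\|G\|^c_\infty=1$, and let $\Lambda\ge1$ and $0<\eta\le1$. Put*

$$w(\omega)=\frac{\psi(\omega/\Lambda)}\omega,\qquad \phi(\omega)=w(\omega)\big(G(\eta+\mathbf i\omega)-D\big).$$

*Then $\|\hat\phi(0)\|\le2\pi$ and*

$$\int_{\mathbb R}(|y|+\eta y^2)\,\|\hat\phi(y)\|_F^2\,dy\lesssim\frac n{\Lambda^2}. \tag{4.3}$$

*Proof.* The function $\psi(\omega/\Lambda)$ is an average of indicator functions of sets $\{|\omega|\ge R\}$, and $w$ is odd. So the first claim follows from (2.3) applied to $G(\cdot+\eta)$.

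The Hankel operator on $L^2(0,\infty)$ with kernel $Ce^{A(r+r')}B$ has rank at most $n$ and norm at most $\|G\|_\infty^c$ [11]. Computing its Hilbert–Schmidt norm gives

$$\int_0^\infty y\,\|Ce^{Ay}B\|_F^2\,dy\le n. \tag{4.4}$$

By Plancherel's theorem, square integrable matrix functions satisfy

$$[f]^2:=\iint\frac{\|f(x)-f(x')\|_F^2}{(x-x')^2}\,dx\,dx'=\int|y|\,\|\hat f(y)\|_F^2\,dy .$$

Take $f(\omega)=G(\eta+\mathbf i\omega)-D$. Then $\hat f(-y)=2\pi e^{-\eta y}Ce^{Ay}B$ for $y>0$, and $\hat f(-y)=0$ for $y<0$. Since $\eta ye^{-2\eta y}\le1$, (4.4) gives

$$[f]^2\lesssim n,\qquad \eta\int\|f'\|_F^2\lesssim n.$$

Also $f(\omega)$ has rank at most $n$ and norm at most $2$, so $\|f(\omega)\|_F^2\le4n$.

By scaling, $\sup|w|\lesssim\Lambda^{-1}$, $[w]\lesssim\Lambda^{-1}$, and $\int|w'|^2\lesssim\Lambda^{-3}$. Hence

$$[\phi]\le\sup|w|\,[f]+[w]\sup\|f\|_F\lesssim\sqrt n/\Lambda .$$

The product rule similarly gives $\eta\int\|\phi'\|_F^2\lesssim n/\Lambda^2$. These two bounds imply (4.3). ∎

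### 4.2. The upper bound.

Let $\|G\|_\infty^c=1$, and set

$$\Lambda=\sqrt{n/\gamma}\,\log n,\qquad\tau=n^{-4},\qquad\eta=n^{-6}.$$

With $w$ and $\phi$ as in Lemma 4.3, the sum in (2.1) equals $T_1+T_2+T_3+T_4$, where

$$\begin{aligned}
T_1&=\sum_k\big(1-\psi(\omega_k/\Lambda)\big)\frac{G(\mathbf i\omega_k)}{k+t}, & T_2&=\delta D\sum_kw(\omega_k),\\
T_3&=\delta\sum_kw(\omega_k)\big(G(\mathbf i\omega_k)-G(\eta+\mathbf i\omega_k)\big), & T_4&=\delta\sum_k\phi(\omega_k).
\end{aligned}$$

We bound these terms uniformly in $t$. The exceptional sets of periods below do not depend on $t$.

*The terms $T_1$ and $T_2$.* Only indices with $|k+t|\le2\Lambda$ contribute to $T_1$. So (2.2) gives

$$\frac{\sin\pi t}\pi\|T_1\|\le\frac2\pi\log\Lambda+O(1). \tag{4.5}$$

Since $w$ is odd and $\int|w'|\lesssim1$, applying (2.4) on the intervals $[\delta k,\delta(k+1)]$ gives $\|T_2\|\lesssim1$.

*The term $T_3$.* Let $\nu_j$ be the imaginary parts of the eigenvalues of $A$. Discard those $h\in I$ for which

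$$|\nu_i-\nu_j-q\delta|\le2\tau\quad\text{for some }i,j\text{ and some integer }q\ge1 .$$

For fixed $i,j$, each $q$ excludes an interval of values of $\delta$ of length $4\tau/q$. Since $\delta\in[1,2]$, only those $q\ge1$ between $(\nu_i-\nu_j-2\tau)/2$ and $\nu_i-\nu_j+2\tau$ matter, and their reciprocals have a bounded sum. The discarded set therefore has relative measure $O(n^2\tau/\gamma)=O(1/n)$ in $I$.

Put $d_k=\min_j|\omega_k-\nu_j|$. For any remaining $h$ and any $t$, at most one index has $d_k\le\tau$. This index contributes at most $4/\Lambda$ to $\|T_3\|$.

The points $\omega_k$ are at least one apart, so $\sum_kw(\omega_k)^2\lesssim1$ and $\sum_{d_k>\tau}d_k^{-2}\lesssim n/\tau^2$. By Lemma 4.2 and the Cauchy–Schwarz inequality, the other indices contribute

$$\lesssim n\eta\sum_{d_k>\tau}\frac{|w(\omega_k)|}{d_k}\lesssim\frac{n^{3/2}\eta}\tau\le1 .$$

Thus $\|T_3\|\lesssim1$.

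*The term $T_4$.* The function $\phi$ is smooth, and it and its first two derivatives decay at least quadratically. Poisson summation therefore gives

$$T_4=\sum_{j\in\mathbb Z}e^{2\pi\mathbf ijt}\hat\phi(jh).$$

Define

$$Z(h)=\sum_{j\ne0}(|j|+\eta j^2)\,\|\hat\phi(jh)\|_F^2 .$$

Since $\sum_{j\ne0}(|j|+\eta j^2)^{-1}\lesssim\log n$, Lemma 4.3 and the Cauchy–Schwarz inequality yield

$$\|T_4\|\lesssim1+\sqrt{Z(h)\log n}\qquad\text{for all }t .$$

Now integrate $Z$ over $[\pi,2\pi]\supset I$, substituting $y=jh$ in the $j$th term. A given $y$ arises from at most $|y|/\pi$ indices $j$, each with $|j|\le|y|/\pi$. By (4.3),

$$\int_\pi^{2\pi}Z(h)\,dh\lesssim\int(|y|+\eta y^2)\|\hat\phi(y)\|_F^2\,dy\lesssim\frac n{\Lambda^2}=\frac\gamma{\log^2n}.$$

By Markov's inequality, $Z(h)\le1/\log n$ outside a subset of $I$ of relative measure $O(1/\log n)$. Off this subset, $\|T_4\|\lesssim1$.

Inserting (4.5) and the bounds on $T_2,T_3,T_4$ into (2.1) proves (4.2). For large $n$ the exceptional sets do not cover $I$, so the upper bound in (4.1) follows.

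### 4.3. The lower bound.

Set

$$K=\log n,\qquad\tau=(\log n)^{-3},\qquad M=\big\lfloor\sqrt{n/\gamma}\,/\log^2n\big\rfloor,\qquad J=\lceil\gamma M/\tau\rceil .$$

Choose $\delta_1,\dots,\delta_J\in[1,1+\gamma]$ so that every point of this interval is within $\tau/M$ of one of them. Let $G^{(j)}$ be the system given by Lemma 2.3 for

$$W=\{\delta_j(k+\tfrac12):0\le k<M\},\qquad\rho=2.$$

Let $G=\operatorname{diag}(G^{(1)},\dots,G^{(J)})$. Then $\|G\|^c_\infty\le1$. Since $\gamma\ge1/n$, the number of states is at most

$$2MJ\le2n/\log n+2n/\log^2n\le n.$$

Given $h\in I$, choose $j$ with $|\delta-\delta_j|\le\tau/M$. The hypothesis of Lemma 2.3 then holds for $G^{(j)}$ with $t=\frac12$. As $\ell\lesssim\log n$, the error term in (2.5) is $O(1)$. Sampling preserves the diagonal structure, so

$$\|G_h\|_\infty^d\ge\frac2\pi\log M-O(1)=\frac1\pi\log\frac n\gamma-\frac4\pi\log\log n-O(1).$$

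This completes the proof of Theorem 4.1. ∎

## 5. Systems with one input and one output.

The construction in section 4.3 assigns a separate input and output to each short range of periods. With only one channel, a single sparse set of resonances must serve all periods. It must therefore nearly contain a long arithmetic progression with every common difference $\delta\in[1,2]$.

We are free to choose the offset $t$ of each progression. This makes the task a Kakeya problem. We solve it by adapting a construction with squares modulo many primes, as used by Green and Ruzsa [6].

THEOREM 5.1. *Fix $h_0>0$. For all sufficiently large $n$ there is a real system with $m=p=1$, $D=0$, and $G\in\mathcal S_n$ such that*

$$\min_{h_0\le h\le2h_0}\frac{\|G_h\|_\infty^d}{\|G\|_\infty^c}\ \ge\ \Big(\frac{\log2}\pi-o(1)\Big)\frac{\log n}{\log\log n}\qquad(n\to\infty).$$

*Proof.* Rescale time so that $\delta$ ranges over $[1,2]$. For a large integer $r$, let $Q$ be the product of the first $r$ odd primes, and set

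$$M=\lfloor2^{r/2}/r^3\rfloor,\qquad K=r,\qquad\tau=\frac M{rQ}.$$

Define

$$\mathcal R=\{\pm(d^2+kd)\bmod Q:\ d\in\mathbb Z,\ -M\le k<M\}.$$

For fixed $k$, completing the square shows that $d^2+kd$ takes $(q+1)/2$ values modulo an odd prime $q$. Also

$$\prod_{q\mid Q}\Big(1+\frac1q\Big)\le\prod_{j=2}^{r+1}\Big(1+\frac1j\Big)\le r.$$

The Chinese remainder theorem therefore gives $|\mathcal R|\le4Mr\,2^{-r}Q$. Let

$$W=\Big\{\frac j{rQ}:\ j\in\mathbb Z,\ j\bmod Q\in\mathcal R\Big\}\cap\big[\tfrac18,3M\big].$$

An interval of length one contains at most $\rho=2r|\mathcal R|$ points of $W$, and

$$\tau\rho\le8rM^22^{-r}\le8r^{-5}.$$

Let $G$ be the system given by Lemma 2.3. Since $\ell\le r$, the error term in (2.5) is $O(1)$.

We now verify the hypothesis of that lemma for an arbitrary $\delta\in[1,2]$. Write $\delta rQ=d+\theta$, with $d$ an integer and $0\le\theta<1$. As $t$ runs through $[\frac12,\frac12+\frac1r]$, the number $t\delta rQ$ covers an interval of length at least $Q$. We may thus choose $t$ in this range so that $t\delta rQ$ is an integer congruent to $d^2$ modulo $Q$.

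For $-M\le k<M$ we then have

$$rQ\,\omega_k=(t\delta rQ+kd)+k\theta .$$

The term in parentheses is an integer congruent to $d^2+kd$, and $|k\theta|\le M$. Since $\mathcal R=-\mathcal R$, the number $|\omega_k|$ is within $\tau$ of some $j/(rQ)$ with $j\bmod Q\in\mathcal R$. This point belongs to $W$, because $\frac14\le|\omega_k|\le2M$ and $\tau\le\frac18$.

Finally, $\sin\pi t=1-O(r^{-2})$. So (2.5) yields, for every $\delta\in[1,2]$,

$$\|G_h\|_\infty^d\ge\frac2\pi\log M-O(1)=\frac{\log2}\pi\,r-O(\log r).$$

The system has at most $n_r=6MrQ$ states. By the prime number theorem, $\log n_r\sim r\log r$. The largest $r$ with $n_r\le n$ therefore satisfies $r\sim\log n/\log\log n$, which proves the theorem. ∎

## 6. Open questions and future work.

### 6.1. The scalar case.

For $m=p=1$ and a period chosen in $[h_0,2h_0]$, Theorems 4.1 and 5.1 place the worst factor between constant multiples of $\log n/\log\log n$ and $\log n$. We have not closed this gap. Improving the lower bound by our method would require sparser sets containing long progressions with every common difference. That problem is close to the arithmetic Kakeya problem studied in [6].

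### 6.2. Lower-order terms.

We have not determined the bounded term in (3.2), and we do not know whether the error term in (4.1) can be replaced by $O(1)$. Our arguments also rely on periodic sampling, so they do not cover sampling times that vary from step to step.

### 6.3. Relationship with other work.

Formula (2.1) and the convergence of the norms under fast sampling belong to classical sampled-data theory [2, 3]. The divergent harmonic series in (2.1) already suggests that no bound independent of $n$ exists, and we claim no novelty for that observation. Our contribution is the dependence on $n$ and on the freedom allowed in $h$. Sampled-data $H_\infty$ synthesis, as in [9], treats the different problem of designing a discretization for a given system.

The constant $2/\pi$ arises as it does for the Lebesgue constants of trigonometric interpolation. The averaging over $h$ in section 4.2 is modeled on $L^2$ estimates for the planar Kakeya maximal function [4], with the Hankel bound (4.4) supplying the dependence on $n$. Lemma 4.2 is a standard majorization by a Blaschke product.
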